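# The Cost of Learning the Weights in Weighted Proportional Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract–** Nguyen and Vojnović proved revenue and welfare guarantees for weighted proportional allocation when the provider knows the users' utility functions, and asked for exploration-exploitation algorithms that do without this knowledge. We determine how fast such algorithms can be. In each round the provider announces weights, $n$ price anticipating users play the equilibrium of that round, and the provider sees their exact bids.

For linear utility functions, in the worst case over packing polytopes, $\Theta(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ rounds are necessary and sufficient to reach a $1-\varepsilon$ fraction of the optimum revenue. The minimax regret over $T$ rounds, in units of the optimum revenue, is $\Theta(\min\{T,n,\sqrt{n\log(2+T/\sqrt n)}\})$. The lower bounds allow randomization and infeasible experiments, while our algorithms are deterministic and always feasible.

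For fixed $\varepsilon$, the answer remains $\Theta(\sqrt n)$ for all strictly increasing concave utility functions with $U'(x)x$ concave. If $U'(x)x$ is only assumed non-decreasing, an always feasible algorithm needs $\Omega(n)$ rounds, which is tight up to a logarithmic factor.

## 1 Introduction

Under proportional allocation (Kelly [6]), users share a resource in proportion to their bids. Nguyen and Vojnović [8, 9] extended this rule to polyhedral resource constraints by letting a revenue-maximizing provider attach a weight to every user.

**The Mechanism.** The provider announces discrimination weights $C_1,\dots,C_n$. User $i$ bids $w_i$, pays this bid, and receives
$$x_i=\frac{w_i}{\sum_j w_j}\,C_i .$$
The provider wants the largest equilibrium revenue subject to $\vec x$ lying in a polyhedron $\mathcal P$. It is shown in [8] that, if each $U_i'(x)x$ is concave, this revenue is at least $k/(k+1)$ times that of third-degree price discrimination with $k$ users removed. For linear utility functions, the resulting efficiency is at least $1/(1+2/\sqrt3)$.

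**The Question.** Both guarantees concern a provider who knows the utility functions. It is suggested in [8] that repeated use of the service supplies this information, and that paper closes by asking for algorithms that need no prior information. We ask how far its guarantees can be carried in this direction: how many rounds must pass, and how much revenue must be lost, before they take effect?

The difficulty comes from the common denominator. A user who bids reveals his marginal utility. But a few users with large weighted values raise everybody's price, and the rest then bid zero. The same few users may receive far more than the resource can supply.

**Summary of our Results.** We consider one provider and price anticipating users who play the one-shot equilibrium in every round. An algorithm is *safe* if it never causes an infeasible allocation.

- With linear utility functions and $\mathcal P=[0,1]^n$, any algorithm can be held to an $O(t/\sqrt n)$ fraction of the optimum revenue and welfare for $t$ rounds. Reaching a $1-\varepsilon$ fraction of the optimum revenue takes $\Omega(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ rounds.
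- For linear utility functions, a safe algorithm matches this bound on every packing polytope, with no knowledge of the range of values. It also recovers the efficiency $1/(1+2/\sqrt3)$ up to a factor $1-\varepsilon$.
- For linear utility functions, the minimax regret has three regimes. It grows linearly until $T\approx\sqrt n$, then as $\sqrt{n\log(T/\sqrt n)}$, and levels off at order $n$.
- For $n\ge3$ strictly increasing concave utility functions with $U_i'(x)x$ concave, a safe algorithm needs $O(\sqrt{n\log(1/\varepsilon)}+\varepsilon^{-2}\log^2(n/\varepsilon))$ rounds. This is optimal for $\varepsilon\ge n^{-1/4}\log n$.
- If $U_i'(x)x$ is only assumed non-decreasing, safe algorithms need $\Omega(n)$ rounds to earn half the optimum revenue. For fixed $\varepsilon$, $O(n\log n)$ rounds suffice.

**Outline of the paper.** Section 2 sets up the model. Section 3 proves the lower bounds (Theorem 1). Section 4 treats safe algorithms for three increasingly general classes of utility functions (Theorems 2–4). Section 5 discusses related work and Section 6 concludes. The proofs of four lemmas are in the Appendix.

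## 2 Notation and Assumptions

There are $n\ge2$ users. The provider knows the set $\mathcal P=\{\vec x\in\mathbb R^n_+:A\vec x\le\vec b\}$. We assume that it is a *packing polytope*: it is bounded, $A\ge0$ and $\vec b>0$.

Each $U_i$ is continuous, concave and strictly increasing on $[0,\infty)$, differentiable on $(0,\infty)$, and has $U_i(0)=0$. We write
$$p_i(x)=U_i'(x),\qquad r_i(x)=xp_i(x),\qquad r_i(0)=0 .$$
Since $p_i$ is non-increasing, $r_i(sx)\le s\,r_i(x)$ for $s\ge1$.

We call $U_i$ *elastic* if $r_i$ is non-decreasing, and *regular* if $r_i$ is concave. Regularity is the hypothesis of the revenue theorem in [8]. It implies elasticity because $r_i\ge0$ on $[0,\infty)$. Linear functions, $\log(1+x/c)$, $(c+x)^\alpha-c^\alpha$ with $0<\alpha<1$, and their positive combinations are regular. All utility functions in this paper are elastic.

### 2.1 The Equilibrium of One Round

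Fix non-negative weights, at least two of them positive. Users of weight zero do not bid. For the other users and $R>0$, let $X_i(R)$ be the solution $x\in(0,C_i)$ of $p_i(x)(C_i-x)=R$, or zero if there is none. Then, for $z>0$,
$$X_i(R)-z\ \text{ has the sign of }\ p_i(z)(C_i-z)-R. \tag{1}$$

By the first-order conditions [8, Section 2.2], bids with sum $R$ form a Nash equilibrium exactly when $x_i=X_i(R)$ for all $i$. The *shares* $y_i=x_i/C_i$ must sum to one. Each $X_i(R)/C_i$ falls continuously from 1 to 0, strictly while it is positive. Hence the equilibrium exists and is unique, and at least two users bid. A user who bids reveals both $x_i$ and $p_i(x_i)=R/(C_i-x_i)$.

For $\vec u\in\mathbb R^n_+$, let $F(\vec u)$ solve $\sum_i u_i/(u_i+F)=1$, with $F=0$ if fewer than two coordinates are positive. At equilibrium,
$$y_i=\frac{r_i(x_i)}{r_i(x_i)+R},\qquad R=F(r(\vec x)), \tag{2}$$
where $r(\vec x)=(r_i(x_i))_i$. Conversely, any $\vec x$ with at least two positive coordinates is the equilibrium allocation for the weights
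$$C_i=x_i+\frac{F(r(\vec x))}{p_i(x_i)}\ \text{ if }x_i>0,\qquad C_i=0\ \text{ otherwise}. \tag{3}$$

Let $R^*=\max_{\vec x\in\mathcal P}F(r(\vec x))$ be the optimum revenue and $W^*\ge R^*$ the maximum social welfare. Let $\sigma(\vec u)=\sum_iu_i-\max_iu_i$, which is non-decreasing in $\vec u$. The following lemma is proved in Appendix A.1.

**Lemma 1**

*(i) $F$ is non-decreasing, positively homogeneous and concave, and $\sigma(\vec u)\le F(\vec u)\le\sum_iu_i$.*

*(ii) If $0\le\vec u\,'\le\vec u$ and $\sum_i(u_i-u_i')\le\eta\,\sigma(\vec u)$ with $\eta\le1/16$, then $F(\vec u\,')\ge(1-8\eta)F(\vec u)$.*

*(iii) Raising some weights does not lower the revenue, and does not raise the allocation of a user whose weight is unchanged.*

### 2.2 Learning Algorithms

The utility functions are fixed and unknown. An algorithm chooses the weights of each round, possibly at random, from the bids of earlier rounds. The *payoff* of a round is its revenue if $\vec x\in\mathcal P$, and zero otherwise. The bids are observed in either case.

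The *loss* of round $t$ is $\ell_t=1-\text{payoff}_t/R^*$, and the *regret* is $\sum_{t\le T}\ell_t$. An algorithm is *safe* for a class of utility functions if $\vec x\in\mathcal P$ in every round, for all profiles from the class and all its random choices.

## 3 Lower Bounds

Let
$$\Phi(n,T)=\min\Big\{T,\ n,\ \sqrt{n\log(2+T/\sqrt n)}\Big\}.$$

**Theorem 1** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\mathcal P=[0,1]^n$, and fix any randomized algorithm, safe or not. Each statement below holds for some utility functions $U_i(x)=v_ix$ with $\vec v\in(0,1]^n$.*

*(i) Given $t\ge1$, the largest welfare of a feasible allocation in the first $t$ rounds has expectation at most $(40t/\sqrt n)R^*$.*

*(ii) Given $0<\varepsilon\le1/2$, the largest payoff in the first $c\min\{n,\sqrt{n\log(1/\varepsilon)}\}$ rounds has expectation less than $(1-\varepsilon)R^*$.*

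*(iii) Given $T\ge1$, the expected regret over $T$ rounds is at least $c\,\Phi(n,T)$.*

**Comments.** Revenue is at most welfare and $R^*\le W^*$, so item i bounds both the revenue ratio and the efficiency. No constant efficiency can be guaranteed within $o(\sqrt n)$ rounds. On the cube the users do not compete for capacity at all, so the delay is caused by the mechanism alone.

### 3.1 Proof of Theorem 1

We draw the values at random, so it suffices to bound the average performance of a deterministic algorithm. Fix $\lambda\in(0,1]$. Some users may have publicly known values. The others have independent values with $\Pr(v_i\le s)=s^\lambda$ on $(0,1]$. We call such a user *hidden* until his first positive bid.

Put $V_i=C_iv_i$. User $i$ bids if and only if $V_i>R$, and then $y_i=1-R/V_i$.

**Lemma 2** *Given any history, the hidden values are independent, with $\Pr(v_i\le s)=(s/b_i)^\lambda$ on $(0,b_i]$ for some $b_i\le1$. The number $N$ of hidden users who bid in the next round satisfies*
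$$\mathbb E[N]\le\kappa\Pr(N\ge1),\qquad\text{where }\kappa=8\sqrt{n\lambda}+4 .$$

**Proof.** Fix a set $B$ of hidden users, and consider the game with all other hidden users deleted. Its bids and its revenue $R_B$ depend only on $(v_i)_{i\in B}$ and on known values. The set of hidden bidders is $B$ exactly when all of $B$ bid in this game and $C_iv_i\le R_B$ for every other hidden $i$. So the round reveals the values in $B$ and truncates each remaining value from above, separately. The first assertion follows by induction.

For the second, we may assume that some hidden user has positive weight. Sort the weighted values of such users as $V_{(1)}>V_{(2)}>\cdots$, and condition on $V_{(1)}$ and on who attains it. This determines whether $N\ge1$. It therefore suffices to bound the conditional mean of $N$ by $\kappa$.

Each other $-\log V_i$ now has the law of the first point of an independent Poisson process of rate $\lambda$ after a fixed time, which is at least $-\log V_{(1)}$. The superposition of these processes has rate at most $n\lambda$. Each gap $\log(V_{(j)}/V_{(j+1)})$ is at least the waiting time to the next point of the superposition. By the strong Markov property, the gaps dominate independent exponential variables of rate $n\lambda$.

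Suppose $N\ge2k$ with $k\ge2$, and let $G=\log(V_{(k)}/V_{(2k)})$, a sum of $k$ gaps. Since $R<V_{(2k)}$, each of the top $k$ users has share above $1-e^{-G}$. Thus $k(1-e^{-G})<1$, and so $G<2/k$. Consequently
$$\Pr(N\ge2k)\le\frac{(2n\lambda/k)^k}{k!}\le\Big(\frac{2en\lambda}{k^2}\Big)^k\le2^{-k}$$
for $k\ge k_0=\max\{2,\lceil4\sqrt{n\lambda}\rceil\}$. Summing the tail gives $\mathbb E[N]\le2k_0-1+4\cdot2^{-k_0}\le2k_0\le\kappa$. ∎

Let $Z_t$ be the total value of the users still hidden after round $t$. We claim that
$$\ell_t\ge\frac{Z_t}{2n}. \tag{4}$$
This is clear if the round is infeasible. Otherwise let $D$ be the set of users who are not hidden. Since $R\le R^*=F(\vec v)\le n$, equation (2) gives
$$1\le\sum_{i\in D}\frac{v_i}{v_i+R}\le\frac{R^*}{R}\sum_{i\in D}\frac{v_i}{v_i+R^*}\le\frac{R^*}{R}\Big(1-\frac{Z_t}{n+1}\Big),$$
which implies (4).

**Item i.** Let all users start hidden, with $\lambda=1$. The welfare of a feasible allocation is at most the number of users who have bid so far. After $t$ rounds, this number has mean at most $\kappa t\le10t\sqrt n$. Also $\mathbb E[R^*]\ge n/2-1\ge n/4$. Averaging over $\vec v$ gives the claim.

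**Item ii.** For $\varepsilon>1/100$, use item i. Otherwise let all users start hidden, with $\lambda=1/L$ and $L=\frac12\log(1/\varepsilon)$. Each value exceeds $e^{-L}=\sqrt\varepsilon$ with probability $1-1/e>0.6$. For $t\le n/(4\kappa)$, at most $n/4$ users have bid in expectation, so $\mathbb E[Z_t]\ge0.35\,n\sqrt\varepsilon$.

By (4) and the monotonicity of $Z_t$, the smallest loss in the first $t$ rounds has mean at least $0.175\sqrt\varepsilon>\varepsilon$. Finally, $n/\kappa=\Omega(\min\{n,\sqrt{nL}\})$.

**Item iii.** For $T<\sqrt n$, use item i with $t=\min\{T,\lfloor\sqrt n/80\rfloor\}$. Otherwise let $L=1+\frac12\log(T/\sqrt n)$ and $\lambda=1/L$. Give $\lceil n/2\rceil$ users the known value 1, so that $R^*\ge n/4$, and let the others start hidden. We show that the provider can explore very little in a round in which he earns well.

Call a round *good* if its loss is at most $1/2$. A good round is feasible and has $R\ge n/8$, so $y_j\le8v_j/n$ for every $j$. In particular, at least three users bid.

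Suppose that a hidden user $i$ bids in a good round. Let $B$ be the set of other bidders, and let $R_{-i}\le R$ be the revenue with $i$ deleted. Then
$$\sum_{j\in B}\Big(1-\frac R{V_j}\Big)=1-y_i,\qquad\sum_{j\in B}\Big(1-\frac{R_{-i}}{V_j}\Big)\le1 .$$
Subtracting, and using $\sum_{j\in B}R/V_j=|B|-1+y_i\ge1$, we obtain $R_{-i}\ge(1-y_i)R=(1-y_i)^2V_i$. Hence
$$R_{-i}<V_i\le(1-8b_i/n)^{-2}R_{-i}.$$

Thus $\log v_i$ lies in an interval of length at most $32b_i/n$ that is determined by the history and the other values. The density of $\log v_i$ is at most $\lambda$, and the mean of $v_i$ is $\lambda b_i/(1+\lambda)$. So, given the history, this event has probability at most $64\,\mathbb E[v_i]/n$.

Let $N_t$ be the number of hidden users who bid in round $t$. Summing over $i$, and applying Markov's inequality and (4), we get for $t\ge2$
$$\Pr(N_t\ge1)\le2\,\mathbb E[\ell_t]+\frac{64}{n}\mathbb E[Z_{t-1}]\le2\,\mathbb E[\ell_t]+128\,\mathbb E[\ell_{t-1}].$$
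With $\Gamma$ the expected regret, Lemma 2 yields $\mathbb E\sum_{t\le T}N_t\le\kappa(1+130\,\Gamma)$.

If the left side is at least $n/8$, then $\Gamma=\Omega(\min\{n,\sqrt{nL}\})$ for $n\ge n_0$. Otherwise, for all $t\le T$,
$$\mathbb E[Z_t]\ge e^{-L}\big(0.6\lfloor n/2\rfloor-n/8\big)\ge e^{-L}n/8 .$$
Then (4) gives $\Gamma\ge Te^{-L}/16=\sqrt n\,e^{L-2}/16\ge\sqrt{nL}/(16e)$. In both cases $\Gamma=\Omega(\Phi(n,T))$. ∎

## 4 Safe Algorithms

Throughout this section, $0<\varepsilon\le1/2$ and $\eta=\varepsilon/20$. Weights are *$\varepsilon$-optimal* if their equilibrium is feasible and has revenue at least $(1-\varepsilon)R^*$.

We first choose units. Let $\vec x^{\,f}$ maximize $\sum_i\log x_i$ over $\mathcal P$. This proportionally fair point satisfies $\sum_ix_i/x_i^f\le n$ on $\mathcal P$ [6]. We measure the allocation and weight of user $i$ in units of $\eta x_i^f$, so that
$$[0,1/\eta]^n\subseteq\mathcal P\subseteq\Big\{\vec x:\sum_ix_i\le n/\eta\Big\}. \tag{5}$$
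In these units, one common threshold tells us which users may be ignored.

**Lemma 3** *Suppose $S\le\sigma(r(\vec1))$, and $p_i(1)\le\eta^2S/n$ for all $i$ outside a set $D$. Then some $\vec z\in\mathcal P/(1+\eta)$ has $z_i\ge1$ on $D$, $z_i=0$ off $D$, and $F(r(\vec z))\ge(1-10\eta)R^*$. In particular, $|D|\ge2$.*

**Proof.** Let $\vec x^*$ attain $R^*$ and put $\vec z\,'=(1-2\eta)\vec x^*+\vec1$. By (5), $\vec z\,'\in(1-\eta)\mathcal P\subseteq\mathcal P/(1+\eta)$. We have $F(r(\vec z\,'))\ge(1-2\eta)R^*$, and
$$\sum_{i\notin D}r_i(z_i')\le\frac{\eta^2S}{n}\cdot\frac n\eta\le\eta\,\sigma(r(\vec z\,')).$$
Set the coordinates outside $D$ to zero and apply Lemma 1(ii). ∎

### 4.1 Linear Utility Functions

**Theorem 2** *For every packing polytope, there is a deterministic algorithm, safe for linear utility functions, that finds $\varepsilon$-optimal weights for them in $O(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ rounds. These weights have efficiency at least $(1-\varepsilon)/(1+2/\sqrt3)$. For a given horizon $T$, regret $O(\Phi(n,T))$ is attained.*

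**Comments.** By Theorem 1, both rates are optimal up to constant factors. Neither depends on the ratio of the largest value to the smallest.

**Proof.** In each round, give weight 1 to the users who have not yet bid and weight 0 to the others. The allocation lies in $[0,1]^n$, so it is feasible. Let $R_t$ be the revenue and $k_t$ the number of bidders in round $t$. These bidders have values above $R_t$, and the users who have still not bid have values at most $R_t$.

Let $S_t$ be $\sigma$ of the values revealed so far. Stop when $R_t\le\eta^2S_t/n$, or when at most one user remains. A last remaining user is revealed in one extra round, by giving weight 1 to him and to one other user. Clearly there are at most $n$ rounds.

Some bidder in round $t$ has share at least $1/k_t$. Hence $R_t\le(1-1/k_t)R_{t-1}$ for $t\ge2$, and so
$$\frac1{k_tR_t}\le\frac1{R_t}-\frac1{R_{t-1}},\qquad\frac1{k_t}\le\log\frac{R_{t-1}}{R_t}. \tag{6}$$
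Let $\bar t$ be the last round after which the stopping rule fails; if there is none, we are done after two rounds. Put $S=S_{\bar t}$, and split the rounds $2,\dots,\bar t$ into two groups.

- For the rounds with $R_t>S/n$, we have $\sum k_tR_t\le S$, and (6) gives $\sum1/(k_tR_t)\le n/S$. By Cauchy–Schwarz, there are at most $\sqrt n$ of them.
- The other rounds have $\eta^2S/n<R_t\le S/n$. Omitting the first, we have $\sum k_t\le n$ and $\sum1/k_t\le2\log(1/\eta)$. There are at most $1+\sqrt{2n\log(1/\eta)}$ of them.

This proves the bound on the number of rounds. The provider now maximizes revenue over the feasible allocations supported on the set $D$ of revealed users, and implements the result by (3). By Lemma 3, these weights are $\varepsilon$-optimal.

Discarding the other users lowers the maximum welfare by at most $\eta S_t\le\eta W^*$, where $t$ is the stopping round. Theorem 2 of [8] (see also [9]) states that, for linear utility functions, a revenue-maximizing allocation has at least $1/(1+2/\sqrt3)$ of the maximum welfare. Applying it to $D$ gives the efficiency claim.

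For the regret, take $\varepsilon=\min\{1/2,\sqrt n/T\}$ and keep the final weights until round $T$. Each exploring round loses at most 1, and the remaining rounds together lose at most $\varepsilon T\le\sqrt n$. The regret is also at most $T$. ∎

### 4.2 Regular Utility Functions

One observation no longer determines a utility function, so the provider must try larger allocations. This is risky. If most users turn out to want little more, the price falls and the others take up the released shares.

**Theorem 3** *For $n\ge3$ and every packing polytope, there is a deterministic algorithm, safe for regular utility functions, that finds $\varepsilon$-optimal weights for them in*
$$O\Big(\sqrt{n\log(1/\varepsilon)}+\varepsilon^{-2}\log^2(n/\varepsilon)\Big)$$
*rounds.*

**Comments.** No bounds on the size or curvature of the utility functions are assumed. For $\varepsilon\ge n^{-1/4}\log n$, the second term is $O(\sqrt n)$, and the bound matches Theorem 1. The theorem concerns revenue only.

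The algorithm first obtains one observation of every relevant user. Put $\beta=\eta^2/(32n^2)$. The next lemma is proved in Appendix A.2.

**Lemma 4** *Let $n\ge3$ and let the utility functions be elastic. In $O(\sqrt{n\log(1/\eta)}+\log(n/\eta))$ rounds, all with allocations in $[0,1]^n$, the provider obtains $S>0$ and $D$ satisfying the hypotheses of Lemma 3. He also observes each $i\in D$ at a point $x_i^0\in[\beta,1]$ with $r_i(x_i^0)\ge\beta^2S$. All but at most one of these users have $r_i(x_i^0)\le S$.*

A single user can then be moved forward in a *pair round*, analyzed in Appendix A.3.

**Lemma 5** *Let users $i$ and $j$ have elastic utility functions. Take the weights (3) for positive allocations $\xi_i,\xi_j$ to these two users alone, and multiply $C_i$ by $\sqrt{1+\eta}$. Then $x_j\le\xi_j$ and $\sqrt{1+\eta}\,\xi_i\le x_i\le(1+\eta)\xi_i$.*

To move many users at once, we use regularity. For $0<a<b$, let
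$$I_i(a,b)=\frac{p_i(a)-p_i(b)}{1/a-1/b}.$$
This is the value at zero of the line that meets the graph of $r_i$ at $a$ and $b$. Since $r_i$ is concave and non-decreasing, $I_i$ is non-decreasing in both arguments, and $0\le I_i(a,b)\le r_i(a)$.

For each $i\in D$, the provider keeps an observed point $\xi_i$, initially $x_i^0$. He also keeps a number $c_i$, which is initially zero and later equals $I_i(a,b)$ for some observed $a<b\le\xi_i$. Thus $c_i\le r_i(\xi_i)$, and
$$p_i(x)\le p_i(\xi_i)-c_i\Big(\frac1{\xi_i}-\frac1x\Big)\quad\text{for }x\ge\xi_i. \tag{7}$$

A *step* for user $i$ is an update that multiplies $\xi_i$ by a factor in $[1,1+\eta]$ and is of one of two kinds:

- an *advance*, in which the factor is at least $1+\eta/16$ and $c_i$ is unchanged;
- a *doubling*, in which $c_i$ is replaced by at least $2c_i+\beta^6r_i(1/\beta)/n$.

Feasibility gives $\xi_i\le n/\eta\le1/\beta$, and hence $c_i\le r_i(1/\beta)$. Each user therefore makes at most $J=O(\eta^{-1}\log(n/\eta))$ steps, where $J$ depends only on $n$ and $\eta$. The next lemma is proved in Appendix A.4.

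**Lemma 6** *Let the utility functions be regular. Let $\hat x\in\mathcal P/(1+\eta)$ satisfy $x_i^0\le\hat x_i\le\xi_i$ on $D$, and put $H=\{i\in D:\hat x_i=\xi_i\}$. In $O(\log(n/\eta))$ rounds, all with allocations at most $(1+\eta)\hat x$, the provider can make one step for every user in $H$.*

#### 4.2.1 Proof of Theorem 3

Apply Lemma 4, and then repeat the following $M=\lceil J(1+1/\eta)\rceil$ times.

1. Let $\hat r_i$ be the piecewise linear interpolation of $r_i$ through all values that $\xi_i$ has taken.
2. Let $\hat x$ maximize $F(\hat r(\vec x))$ over $\vec x\in\mathcal P/(1+\eta)$ with $x_i^0\le x_i\le\xi_i$ on $D$ and $x_i=0$ off $D$.
3. Apply Lemma 6 to $\hat x$.

Every round is feasible. At the end, take the iteration with the largest value in step 2. Round its $\hat x$ down to interpolation points, and output the weights (3), which are known exactly. Consecutive interpolation points have ratio at most $1+\eta$, so the revenue is at least $F(\hat r(\hat x))/(1+\eta)$.

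Let $\vec z$ be given by Lemma 3 and put $\vec u=r(\vec z)$. Write $\vec u_{-H}$ for $\vec u$ with the coordinates in $H$ set to zero. We claim that, in every iteration,
$$F(\hat r(\hat x))\ge\frac{F(\vec u_{-H})}{1+\eta}. \tag{8}$$

For the analysis only, extend $\hat r_i$ by interpolating $r_i$ through the points $\xi_i(1+\eta)^k$, $k\ge1$. The extension is concave and at least $r_i/(1+\eta)$. Let $\vec z\,'$ equal $x_i^0$ on $H$ and $z_i$ elsewhere. Outside $H$ the constraints $x_i\le\xi_i$ are slack at $\hat x$, so a short move from $\hat x$ towards $\vec z\,'$ is allowed in step 2. Since $F\circ\hat r$ is concave, $F(\hat r(\hat x))\ge F(\hat r(\vec z\,'))$. This gives (8).

Let $j$ maximize $u_j$. Every user belongs to $H$ in at most $J$ iterations. Hence $j\notin H$ in at least $M-J\ge J/\eta$ iterations, and the sums $\sum_{i\in H}u_i$ over these iterations total at most $J\sigma(\vec u)$. In one of them, $\sum_{i\in H}u_i\le\eta\,\sigma(\vec u)$. By Lemma 1(ii) and (8), the final revenue is at least
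$$\frac{(1-8\eta)(1-10\eta)}{(1+\eta)^2}R^*\ge(1-20\eta)R^*=(1-\varepsilon)R^*.\qquad∎$$

### 4.3 Elastic Utility Functions

In [8], regularity makes the provider's problem convex. We now show that weakening it to elasticity also changes the number of rounds.

**Theorem 4**

*(i) Let $\mathcal P=[0,1]^n$ and $U_i(x)=2\sqrt x$ for all $i$, so that $R^*=n-1$. Any algorithm that is safe for elastic utility functions earns at most $n/4+48t$ in round $t$.*

*(ii) For $n\ge3$ and every packing polytope, some algorithm that is safe for elastic utility functions finds $\varepsilon$-optimal weights for them in $O(n\varepsilon^{-1}\log(n/\varepsilon))$ rounds.*

**Comments.** The utility functions in item i are regular, so Theorem 3 handles them in $O(\sqrt n)$ rounds for fixed $\varepsilon$. The slowdown is the cost of guarding against other elastic utility functions.

**Proof.** *Item i.* We use the original units. Let $\xi_j$ be the maximum of $1/16$ and all earlier allocations to user $j$. Consider a round with allocation $\vec x$ and revenue $R$, and a user with $x_j>\xi_j$.

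Replace his marginal utility by $\tilde p_j(x)=\min\{x,\xi_j\}^{-1/2}$. The new profile is elastic and produces the same earlier bids. The current weights must therefore be feasible for it as well.

Since $\tilde p_j\ge p_j$, the new revenue $\tilde R$ is at least $R$, so no other user receives more than before. Feasibility bounds the new $r_j$ by $\xi_j^{-1/2}\le4$. By Lemma 1(i), $\tilde R\le\sum_i\sqrt{x_i}+4\le R+5$.

Feasibility and (1) also give $\xi_j^{-1/2}(C_j-1)\le\tilde R$. Substituting $C_j=x_j+R\sqrt{x_j}$, we obtain
$$R\big(\sqrt{x_j}-\sqrt{\xi_j}\big)\le6 .$$
If $k\ge2$ users have $x_j>\xi_j$, then $R\ge(k-1)/4$, so $\sum_j\sqrt{\xi_j}$ grows by at most $24k/(k-1)\le48$. If $k\le1$, it grows by at most 1. This sum starts at $n/4$, and after each round it bounds that round's revenue.

*Item ii.* Apply Lemma 4. For each $i\in D$, choose another user $j\in D$. Repeat pair rounds from the allocation $(\xi_i,x_j^0)$, updating $\xi_i$, as long as this allocation lies in $\mathcal P/(1+\eta)$. This is safe and takes $O(\eta^{-1}\log(n/\eta))$ rounds per user. It ends with $\xi_i>z_i$, where $\vec z$ is as in Lemma 3.

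Rounding $\vec z$ down to observed points loses a factor of at most $1+\eta$. Hence the best feasible combination of observed points, implemented by (3), is $\varepsilon$-optimal. ∎

## 5 Discussion and Related Work

The mechanism, the equilibrium formulas (2) and (3), and the question studied here are due to Nguyen and Vojnović [8]. So are the concavity of the revenue and the bounds in Lemma 1(i). Their later work [9] describes a procedure by which the provider adjusts the weights, and studies its convergence. Yang, Ma and Lui [12] study the control of differentiated prices in Kelly's mechanism, with unknown utility functions and welfare as the objective. These are the closest earlier works. We know of no earlier lower bound for this learning problem, and of no earlier algorithm whose number of rounds is sublinear in $n$.

Several of our tools are standard. Uniqueness of the equilibrium through monotone share functions is used by Johari and Tsitsiklis [5] and by Cornes and Hartley [3]. That only users above a cutoff bid in a lottery contest goes back to Hillman and Riley [4]. The normalization (5) rests on Kelly's characterization of proportional fairness [6].

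Learning from equilibrium responses has been studied in other models. Bhaskar, Ligett, Schulman and Swamy [2] find tolls that induce a target flow with polynomially many equilibrium queries, and prove a lower bound linear in the number of edges. Roth, Ullman and Wu [10] optimize a leader's objective from the responses of a follower with strongly concave utility. Like them, we optimize in the space of allocations. Turan and Alizadeh [11] give posted prices that keep network demand feasible in every round, also under strong concavity. That assumption excludes linear utility functions.

Kleinberg and Leighton [7] show that posting prices to a buyer with a fixed unknown value has minimax regret $\Theta(\log\log T)$. On the cube, such searches can run for all users side by side. Theorem 1 shows that tying the users' prices together through one sum of bids prevents this.

Our model treats a round as long enough for the bids to settle; see [1] for learning on the users' side. The lower bounds concern one auction per round. They do not apply to a provider who runs separate auctions in parallel or who observes bids out of equilibrium. The upper bounds use exact observations, and assume that users do not distort their bids to influence later weights.

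## 6 Conclusion

Under equilibrium feedback, the complete information assumption of [8] can be removed from its revenue guarantee for regular utility functions, and from its efficiency guarantee for linear ones. For fixed accuracy, the worst-case cost is $\Theta(\sqrt n)$ rounds, and keeping every round feasible does not change this order. For merely elastic utility functions, feasibility raises the cost to $\Omega(n)$.

Two questions remain open: the optimal regret for regular utility functions, and the effect of noisy bids.

## Appendix

### A.1 Proof of Lemma 1

*Item i.* Monotonicity and homogeneity follow from the definition. The set $\{F\ge1\}=\{\sum_iu_i/(u_i+1)\ge1\}$ is convex. Together these facts make $F$ superadditive, hence concave. The two bounds are clear if $F=0$. Otherwise they follow from $\sum_iu_i/(\max_iu_i+F)\le1\le\sum_iu_i/F$.

*Item ii.* We may assume $\sigma=\sigma(\vec u)>0$. Put $R=F(\vec u)$ and $\mu=1-8\eta\ge1/2$. Every coordinate other than the largest has $u_i\le\sigma\le R$, so
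$$\frac{u_i}{u_i+\mu R}-\frac{u_i}{u_i+R}\ge\frac{(1-\mu)u_i}{4R}=\frac{2\eta u_i}{R}.$$
For the largest coordinate, this difference is non-negative. The map $u\mapsto u/(u+\mu R)$ has slope at most $2/R$. Therefore
$$\sum_i\frac{u_i'}{u_i'+\mu R}\ge1+\frac{2\eta\sigma}{R}-\frac{2\eta\sigma}{R}=1,$$
which means that $F(\vec u\,')\ge\mu R$.

*Item iii.* At the old revenue $R$, raising $C_i$ does not lower $X_i(R)$. By elasticity, it does not lower the share $r_i(X_i(R))/(r_i(X_i(R))+R)$ either. The shares at $R$ thus sum to at least one, so the new revenue is at least $R$. The second assertion holds because $X_i$ is non-increasing. ∎

### A.2 Proof of Lemma 4

Let $\tau=1/(8n)$. A user is *found* when he first receives at least $\tau$, and this allocation is his $x_i^0$. Let $S$ be $\sigma$ of the numbers $r_i(x_i^0)$ of the found users.

We maintain a bound $q$, initially infinite, such that $p_i(\tau)\le q$ for all unfound users. These users always get a common weight $C$. By (1), after a round with revenue $R$ we may replace $q$ by $\min\{q,R/(C-\tau)\}$. The search stops as soon as $q\le\eta^2S/n$ or at most one user is unfound. It uses two kinds of rounds.

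**Plain rounds.** Unfound users get weight 1, and found users get weight 0. The newly found users receive a total between $7/8$ and 1. If $q$ changes to $q'$, each of them satisfies
$$q'=\frac R{1-\tau}\le\frac{R}{1-x_j^0}=p_j(x_j^0)\le p_j(\tau)\le q. \tag{9}$$

The first round is plain. The later rounds are divided into *levels*. A level starts by setting $Q=q$ and ends as soon as $q<Q/2$. Within a level we run *stages* $K=8,16,32,\dots$, each with parameter $d=1/(10K)$.

A stage begins by playing plain rounds until $K$ of them have been *slow*, meaning $q'\ge e^{-d}q$. The users found in these slow rounds are the *anchors*. By (9), each anchor satisfies
$$Q/2\le p_j(x_j^0)\le Q,\qquad p_j(\tau)\le e^dp_j(x_j^0),\qquad x_j^0\le\tau+d\le1/8 .$$
Let $R_0$ be $F$ of the anchors' numbers $r_j(x_j^0)$. By Lemma 1(i),
$$KQ/4\le7KQ/16-Q\le R_0\le KQ .$$

**Anchored rounds.** Each anchor gets weight $x_j^0+R_0/p_j(x_j^0)$, each unfound user gets $1+R_0/q$, and the rest get zero. By Lemma 1(iii), $R\ge R_0$ and each anchor receives at most $x_j^0$. An unfound user has $p_i(1)(C-1)\le R_0$, so by (1) he receives at most 1. There are two cases.

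If some anchor $j$ receives at least $\tau$, then $R\le p_j(\tau)C_j\le e^d(R_0+Q/8)$. Since $(1-\tau)q\ge3Q/8$,
$$\frac{q'}q\le\frac{R}{R_0+(1-\tau)q}\le e^d\,\frac{R_0+Q/8}{R_0+3Q/8}\le e^{d-1/(5K)}=e^{-d}.$$

Otherwise we call the round *rich*. All positive weights are at least 1, so the users who receive less than $\tau$ have total share at most $1/8$. By (2), the newly found users have $\sum r_i(x_i^0)\ge7R_0/8\ge KQ/5$.

The stage plays anchored rounds until $K$ of them have been rich, and then ends.

**The number of rounds.** A round that is neither slow nor rich lowers $\log q$ by at least $d$. Hence stage $K$ has at most $2K+10K\log2+1\le10K$ rounds. A completed stage finds users with $\sum r_i(x_i^0)\ge K^2Q/5$.

For the count, take $S$ and the set of found users as they stand just before the last round of the search. Suppose that a level finds $m$ of these users. Each has $r_i(x_i^0)\le Q$, so their sum is at most $\min\{mQ,S+Q\}$. As $K$ doubles from stage to stage, the level lasts
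$$O\Big(1+\sqrt{\min\{m,S/Q\}}\Big)$$
rounds.

Every level has $Q>\eta^2S/n$, and $Q$ at least halves between levels. The first two rounds are plain, so (9) gives $Q\le S/\tau$ from the second level on. There are therefore $O(\log(n/\eta))$ levels.

Over the levels with $Q\ge S/n$, the terms $\sqrt{S/Q}$ sum to $O(\sqrt n)$. There are $O(\log(1/\eta))$ other levels. Over them, the terms $\sqrt m$ sum to $O(\sqrt{n\log(1/\eta)})$ by Cauchy–Schwarz. This gives the stated bound.

**The last user.** Suppose that exactly one user $i$ is unfound at the end. Since $n\ge3$, some found user $j$ has $r_j(x_j^0)\le S$, and hence $r_j(1)\le S/\tau$. Give weight 1 to $i$ and $j$ only, and declare $i$ found at his allocation $x_i^0=x_i$. Here $x_i+x_j=1$ and $p_i(x_i)x_j=R=p_j(x_j)x_i$. So if $x_i\le1/2$, then
$$p_i(x_i^0)=\frac{r_j(x_j)\,x_i}{x_j^2}\le\frac{4Sx_i^0}{\tau}. \tag{10}$$

**The output.** Take the final value of $S$. It is positive, and at most $\sigma(r(\vec1))$ by elasticity. Let $D$ be the set of found users with $p_i(x_i^0)>\eta^2S/n$. All other users have $p_i(1)\le\eta^2S/n$.

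Each $i\in D$ has $x_i^0\ge\tau\eta^2/(4n)=\beta$, by (10) for the last user and by $x_i^0\ge\tau$ for the others. Hence $r_i(x_i^0)\ge\beta^2S$. By the definition of $\sigma$, at most one found user has $r_i(x_i^0)>S$. ∎

### A.3 Proof of Lemma 5

Let $\mu=\sqrt{1+\eta}$, and let the two shares change by factors $g_i$ and $g_j$. Then $x_i=\mu g_i\xi_i$ and $x_j=g_j\xi_j$. Lemma 1(iii) gives $g_j\le1$, so $g_i\ge1$.

With two bidders, (2) gives $(y_i/y_j)^2=r_i/r_j$. The number $r_i$ is multiplied by at most $\mu g_i$, and $r_j$ by at least $g_j$. Thus $(g_i/g_j)^2\le\mu g_i/g_j$, and so $1\le g_i\le\mu$. ∎

### A.4 Proof of Lemma 6

Let $B\subseteq H$ be the set of users still waiting for a step. Their $\xi_i$ and $c_i$ are left unchanged until they get one. Abbreviate $r_i=r_i(\xi_i)$ and put $\Sigma=\sum_{i\in B}r_i$. We show that one round gives steps to users who carry at least $\Sigma/65$.

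If the largest $r_i$ in $B$ is at least $\Sigma/65$, play a pair round for this user, with any other $j\in D$ placed at $x_j^0$. By Lemma 5, this is an advance, and the allocation is at most $(1+\eta)\hat x$.

By Lemma 4, every $r_i$ is at least $\beta^2S$, and all but one are at most $S/\beta^2$. If $\Sigma>2nS/\beta^2$, the pair round therefore removes the exceptional user. So, once the claim is proved, $B$ is empty after $O(\log(n/\beta))=O(\log(n/\eta))$ rounds.

**The weights.** It remains to treat the case $\max_{i\in B}r_i<\Sigma/65$, in which $\Sigma\le2nS/\beta^2$. Put
$$R_0=F\big((r_i)_{i\in B}\big),\qquad a_i=\frac{r_i}{R_0},\qquad y_i=\frac{r_i}{r_i+R_0},\qquad\theta_i=\frac{c_i}{r_i}+a_i .$$
Then $R_0\ge64\Sigma/65$, $y_i\le a_i\le1/64$, and $0<\theta_i\le2$. Moreover, $a_i\ge\beta^4/(2n)$ and $r_i\ge\beta^2r_i(1/\beta)$. Hence raising $c_i$ to at least $2r_i\theta_i$ is a doubling.

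Sort $B$ by decreasing $\theta_i$, and let $E$ be the shortest prefix with $y(E):=\sum_{i\in E}y_i\ge1/64$. Then $y(E)\le1/32$. Let $\theta=\min_{i\in E}\theta_i$. Put $h_i=\eta\theta_i/2$ on $E$ and $h_i=0$ on $B\setminus E$. Announce
$$C_i=\xi_i+\frac{(1+h_i)R_0}{p_i(\xi_i)}\quad\text{for }i\in B,$$
and zero for the other users.

Write the outcome as $x_i=s_i\xi_i$ and $R=(1+\rho)R_0$, and let $g_i(s)=p_i(s\xi_i)/p_i(\xi_i)$. Every bidder satisfies
$$g_i(s_i)\big(1+h_i+a_i(1-s_i)\big)=1+\rho. \tag{11}$$

**Feasibility.** By Lemma 1(iii), $\rho\ge0$, and $s_i\le1$ on $B\setminus E$. For $i\in E$, inequality (7) gives
$$g_i(1+\eta)(1+h_i-a_i\eta)\le\Big(1-\frac{\eta c_i}{2r_i}\Big)\Big(1+\frac{\eta c_i}{2r_i}\Big)\le1 .$$
So $s_i\le1+\eta$ by (1). The allocation is at most $(1+\eta)\hat x$.

**Case 1: $\rho\le\eta\theta/4$.** Let $i\in E$. Then $\rho\le h_i/2$, so $s_i>1$ by (1). If $s_i\ge1+\eta/16$, moving $\xi_i$ to $x_i$ is an advance.

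Otherwise $a_i(s_i-1)\le h_i/8$, and (11) gives
$$g_i(s_i)\le\frac{1+h_i/2}{1+7h_i/8}\le1-\frac{h_i}4 .$$
Therefore
$$I_i(\xi_i,x_i)=r_i\,\frac{1-g_i(s_i)}{1-1/s_i}\ge r_i\,\frac{\eta\theta_i/8}{\eta/16}=2r_i\theta_i .$$
Taking this number as $c_i$ and moving $\xi_i$ to $x_i$ is a doubling. Thus every user in $E$ makes a step.

**Case 2: $\rho>\eta\theta/4$.** By (2), the new share of each $i\in E$ is at most $(1+\eta)y_i$. The new share of each $i\in B\setminus E$ is $s_iy_i$. Hence
$$\sum_{i\in B\setminus E}y_i(1-s_i)\le\eta\,y(E)\le\eta/32 .$$
The users of $B\setminus E$ with $s_i\le1-\eta/16$ thus have $y_i$ summing to at most $1/2$. The other users of $B\setminus E$ have $y_i$ summing to at least $15/32$.

Let $i$ be one of the latter. Then $\theta_i\le\theta$, and $s_i<1$ because $\rho>0$. By (11), $g_i(s_i)\ge(1+\eta\theta_i/4)/(1+\eta\theta_i/16)$. Therefore
$$I_i(x_i,\xi_i)=r_i\,\frac{g_i(s_i)-1}{1/s_i-1}\ge3r_i\theta_i\,\frac{1-\eta/16}{1+\eta/8}\ge2r_i\theta_i .$$
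Taking this number as $c_i$ and keeping $\xi_i$ is a doubling.

In both cases, the users who make a step have $y_i$ summing to at least $1/64$. Since $r_i\ge y_iR_0$, they carry at least $R_0/64\ge\Sigma/65$, as claimed. ∎
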